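# The Optimal Additive Constant in the Finite-Time Bound for Simulated Annealing Multiplicative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*— The finite-time bound for the Simulated Annealing Multiplicative Weights (SAMW) algorithm over a policy set $\Pi$ holds on every sample path and for every number of iterations. It has a multiplicative factor $(\beta-1)/\ln\beta$ and an additive term proportional to $\ln|\Pi|$. We keep the factor, allow any algorithm, and ask for the smallest constant that can replace $\ln|\Pi|$. We prove that this constant is $\ln|\Pi|-\ln2-\frac14+o(1)$ as $\beta\to1$ and $|\Pi|\to\infty$, at any relative rates. The lower bound already holds for a one-period Markov decision process. The same saving of $\ln2+\frac14$ is optimal in this limit for the cost version of the bound (Hedge), and for any initial distribution whose largest atom tends to zero. For every $\beta>1$, an explicit reweighting of the SAMW distribution attains the constant $\frac12\ln(|\Pi|(|\Pi|+1)/2)$.**

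***Index Terms*— multiplicative weights, simulation, Markov decision processes, minimax bounds, optimal stopping**

## I. Introduction

Consider a finite-horizon Markov decision process (MDP) that can be simulated, and a set $\Pi$ of $K\ge2$ policies, labeled $1,\dots,K$. At iteration $i$, an algorithm selects a distribution $\phi^i$ over $\Pi$ using the earlier iterations. Each policy $k$ is then simulated once and returns a total reward $V_i^k\in[0,1]$. Write $\bar V_i(\phi)=\sum_k\phi(k)V_i^k$.

The SAMW algorithm of Chang, Fu, Hu, and Marcus [1] starts from the uniform distribution and takes $\phi^{i+1}(k)\propto\phi^i(k)\beta^{V_i^k}$ with $\beta>1$. Its analysis rests on the pathwise bound [1, Lemma 3.1]

$$\frac1T\sum_{i=1}^TV_i^k\le\frac{\beta-1}{\ln\beta}\cdot\frac1T\sum_{i=1}^T\bar V_i(\phi^i)+\frac{\ln K}{T\ln\beta}.\tag{1}$$

The problem we consider is how far $\ln K$ can be reduced in (1). Let $\beta>0$ with $\beta\neq1$, and put $\eta=\ln\beta$ and $\alpha=\beta-1$. Let $\rho$ be a distribution on $\Pi$ with positive entries, and let $\rho^*=\max_k\rho_k$. Define the *saving* $\Delta(\beta,\rho)$ as the largest $d$ for which some algorithm satisfies

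$$\eta\sum_{i=1}^TV_i^k\le\alpha\sum_{i=1}^T\bar V_i(\phi^i)+\ln\frac1{\rho_k}-d\tag{2}$$

for all $k$, all $T\ge0$, and all sequences $V_i\in[0,1]^K$. SAMW started from $\rho$ attains $d=0$. For $\beta>1$ and uniform $\rho$, (2) is (1) with $\ln K-d$ in place of $\ln K$. For $\beta<1$, the $V_i^k$ are costs, and $d=0$ gives the Hedge bound [2].

Our main result, obtained by combining Theorems 3.1 and 4.1, is

$$\lim_{\beta\to1,\ \rho^*\to0}\Delta(\beta,\rho)=\kappa:=\ln2+\tfrac14=0.943\ldots\tag{3}$$

The limit is joint, so no relation between $\beta$, $\rho$, and $K$ is required. The condition $\beta\to1$ is the annealing limit of [1]. The guarantee (2) is required for every $T$, as it is in (1).

Bounds of this form go back to [2]–[4]. The closest earlier lower bound is due to Vovk [5]; see also [2]. It shows, for costs, that the multiplicative factor and the *coefficient* of $\ln K$ cannot both be improved. It does not determine the terms of order $o(\ln K)$, and to our knowledge these have not been determined since.

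Sharp results are available for related games. These include games with a known horizon [6] or a known loss budget [7], and games with geometric stopping and at most five experts [8]–[11]. In (2), by contrast, the adversary decides when to stop. Ke, Tang, Villas-Boas, and Zhang [12] study stopping the maximum of independent Brownian motions at a linear cost, which corresponds to one of the couplings available to our adversary. The quadratic piece of our function $g$ below has the form of their two-dimensional solution.

We use the balanced adversaries of [8] and the method of sub- and supersolutions, as in [13]. The main difficulty is that the adversary can correlate policies, so that any number of them become competitive at once. We handle this with an explicit supersolution that is valid in every dimension, and with an estimate over many scales that is valid for every coupling.

Section II reduces (2) to a stopping problem. Section III constructs the adversary, and Section IV shows that no adversary does better. Section V gives an explicit algorithm and an example, and Section VI discusses what remains open.

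## II. Basic Game Description

For $v\in\mathbb R^K$ and $S\subseteq\Pi$, write $v(S)=\sum_{k\in S}v_k$, and let $\mathbf 1_S$ be the indicator vector of $S$. A *coupling* is a family $\nu=(\nu_S)$ of nonnegative numbers, indexed by the nonempty sets $S$, such that $\sum_{S\ni k}\nu_S=1$ for every $k$. Thus $\sum_S\nu_Sv(S)=\sum_kv_k$. The *independent* coupling puts weight one on each singleton. Let

$$|\nu|=\sum_S\nu_S,\qquad\mathcal A_\nu F(x)=\sum_S\nu_S[F(x+\eta\mathbf 1_S)-F(x)].$$

Define $U_0(x)=\max_kx_k$ and

$$U_{n+1}(x)=\max\Big\{U_0(x),\ \max_\nu\frac{\sum_S\nu_SU_n(x+\eta\mathbf 1_S)-\alpha}{|\nu|}\Big\}.\tag{4}$$

By induction, $U_n$ increases with $n$. Each $U_n$ is convex, is nondecreasing in each coordinate, and satisfies $U_n(x+c\mathbf 1)=U_n(x)+c$.

Let $\Lambda(x)=\ln\sum_ke^{x_k}$ and $p_k=e^{x_k-\Lambda(x)}$. Since $\mathcal A_\nu\Lambda=\sum_S\nu_S\ln(1+\alpha p(S))\le\alpha$, induction gives $U_n\le\Lambda$. The limit $U=\lim_nU_n$ therefore inherits the properties above, and

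$$U_0\le U\le\Lambda,\qquad\mathcal A_\nu U\le\alpha\quad\text{for every }\nu.\tag{5}$$

The following lemma is a standard minimax argument. Its linear programming step is the Bondareva–Shapley theorem [14].

*Lemma 2.1:* $\Delta(\beta,\rho)=-U(\ln\rho)$. Moreover, no algorithm satisfies (2) with a larger $d$ on all binary sequences.

*Proof:* Fix $x$ and put $D(S)=U(x+\eta\mathbf 1_S)-U(x)$. The dual of minimizing $\sum_kv_k$ subject to $v(S)\ge D(S)$ for all $S$ is maximizing $\mathcal A_\nu U(x)$ over couplings. By (5), there is a feasible $v$ with $\sum_kv_k\le\alpha$.

If $\beta>1$, then $v_k\ge D(\{k\})\ge0$, and we increase $v$ until its sum is $\alpha$. If $\beta<1$, we replace each $v_k$ by $\min(v_k,0)$, which preserves feasibility because $D$ is then nonincreasing in $S$. We then scale $v$ toward zero until its sum is $\alpha$. In both cases, $v=\alpha\phi(x)$ for a distribution $\phi(x)$.

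Every $V\in[0,1]^K$ is a convex combination of indicator vectors, so convexity gives
$$U(x+\eta V)-U(x)\le\alpha\,\phi(x)\cdot V.$$
Choose $\phi^i=\phi(\ln\rho+\eta\sum_{j<i}V_j)$. Summing over $i$ and using $U\ge U_0$ gives (2) with $d=-U(\ln\rho)$.

Conversely, suppose an algorithm satisfies (2) on binary sequences. We claim that every binary history satisfies
$$U_n\Big(\ln\rho+\eta\sum_iV_i\Big)-\alpha\sum_i\bar V_i(\phi^i)\le-d.$$
For $n=0$, this is (2). To pass from $n$ to $n+1$, append $\mathbf 1_S$ to the history and average over $S$ with weights $\nu_S/|\nu|$. The average reward of the algorithm in the new iteration is $1/|\nu|$, whatever distribution it selects, so (4) gives the claim. The empty history yields $U(\ln\rho)\le-d$. ∎

The converse applies within the setting of [1]. Take a one-period MDP in which action $k$ earns the $k$th binary digit of the common uniform random number. Every policy is optimal, and every finite binary sequence has positive probability. Hence an almost sure bound for this one MDP requires $d\le\Delta(\beta,\rho)$. This includes randomized algorithms, by fixing their random seed.

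We next pass to continuous time. A *control* is a predictable process of couplings $\nu(t)$. Each set $S$ jumps at rate $\alpha^{-2}\nu_S(t)$, and $N_k(t)$ counts the jumps of sets containing $k$. By Watanabe's theorem [15], each $N_k$ is a Poisson process of rate $\alpha^{-2}$ with respect to the common filtration. The *weights* and their sum,
$$w_k(t)=\rho_k\beta^{N_k(t)}e^{-t/\alpha},\qquad M(t)=\sum_kw_k(t),$$
are martingales, and $d\langle M\rangle_t=\sum_S\nu_Sw(S)^2\,dt$. For smooth $G$, the drift of $G(w(t))$ is

$$\mathcal LG=\alpha^{-2}\sum_S\nu_S\Big[G(w+\alpha w\mathbf 1_S)-G(w)-\alpha\sum_{k\in S}w_k\partial_kG(w)\Big],\tag{6}$$

where $w\mathbf 1_S$ is the coordinatewise product.

By (5), $U(\ln w(t))$ is a supermartingale under every control. On the other hand, follow the maximizers in (4) for at most $n$ jumps. Each holding time has mean $\alpha^2/|\nu|$, so this gives $E\ln\max_kw_k(\tau)=U_n(\ln\rho)$. Truncating $\tau$ at a large constant, we obtain

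$$-\Delta(\beta,\rho)=U(\ln\rho)=\sup E\ln\max_kw_k(\tau),\tag{7}$$

where the supremum is over controls and bounded stopping times.

We will need estimates for a single weight. Let $\xi(t)=\eta N_1(t)-t/\alpha$. Let $\widetilde\Pr$ be the law with density $e^{\xi(t)}$ up to time $t$, under which $N_1$ has rate $\beta\alpha^{-2}$. Put
$$\psi_{\ell,d}(t)=\widetilde\Pr\,(d-3\ell\le\xi(t)\le d).$$
Throughout, $C$ denotes an absolute constant and $C_\epsilon$ a constant depending only on $\epsilon$.

*Lemma 2.2:* Let $0<|\eta|\le1/10$. Then $Ee^{\xi(t)/2}\le e^{-t/10}$. Under $\widetilde\Pr$, the variable $\xi(t)$ has mean in $[0,t]$ and variance at most $t$. For $\ell,d\ge1$,
$$\sup_t\psi_{\ell,d}(t)\le\frac{C\ell}{\sqrt d},\qquad\int_0^\infty\psi_{\ell,d}(t)\,dt\le C\min(\ell,d).$$

*Proof:* Direct computation gives $Ee^{\xi(t)/2}=\exp(-t/(2(1+\sqrt\beta)^2))$. The tilted mean is $t(\beta\eta-\alpha)/\alpha^2$, and the tilted variance is $t\beta\eta^2/\alpha^2$. These formulas give the first assertions.

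The bound on the supremum is trivial if $d\le6\ell$, so assume $d>6\ell$. For $t<d/4$, Chebyshev's inequality gives $\psi_{\ell,d}(t)\le4/d$. For $t\ge d/4$, note that the atoms of a Poisson law with mean $\lambda$ are at most $C/\sqrt\lambda$, and that the interval contains at most $3\ell/|\eta|+1$ possible values of $\xi(t)$. Hence $\psi_{\ell,d}(t)\le C\ell/\sqrt t\le C\ell/\sqrt d$.

For $L\ge1$, we have $\widetilde\Pr(\xi(t)\le L)\le\min(1,e^{L/2-t/10})$, whose integral is at most $CL$. Taking $L=d$ gives the bound $Cd$. Taking $L=3\ell$, and applying the strong Markov property at the first entrance to $[d-3\ell,d]$, gives $C\ell$. ∎

## III. Analysis of the Limit on Improvement

We begin with a rough bound, which will be used when the main construction fails.

*Lemma 3.1:* For every $x$, $U(x)\ge\Lambda(x)-\ln(6(1+\beta))$.

*Proof:* Let $s=\sum_kp_k^2$, $H=\Lambda+\frac43s$, and $\lambda=1/(4(1+\beta))$. Suppose $\max_kp_k\le\lambda$, and use the independent coupling. Since $|\alpha p_k|\le1/4$,
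$$\mathcal A_\nu\Lambda=\sum_k\ln(1+\alpha p_k)\ge\alpha-\tfrac23\alpha^2s.$$
Using $(1+z)^{-2}\ge1-2z$,
$$\mathcal A_\nu s=\sum_k\Big[\frac{s+(2\alpha+\alpha^2)p_k^2}{(1+\alpha p_k)^2}-s\Big]\ge\alpha^2s-2\alpha^2(1+\beta)\sum_kp_k^3\ge\tfrac12\alpha^2s.$$
By (5), $\mathcal A_\nu(H-U)\ge0$.

The function $H-U$ is bounded for fixed $K$. The jump chain leaves the set $\{\max_kp_k\le\lambda\}$ almost surely, since from every state a fixed number of suitable jumps makes the leader dominant. Outside this set,
$$H-U\le\max_{\lambda\le z\le1}\big(-\ln z+\tfrac43z\big)\le\ln(6(1+\beta)).$$
Optional stopping extends this bound to every $x$, and $\Lambda\le H$. ∎

Let $u_0=-\ln2$ and $u_1=1-\ln2$, and define

$$g(u)=\begin{cases}e^u-\kappa,&u\le u_0,\\[2pt] u+\frac14(u_1-u)^2,&u\ge u_0,\end{cases}\qquad\Phi(y,m)=\ln m+g\Big(\ln\frac ym\Big),$$

with $\Phi(0,m)=\ln m-\kappa$. The value $\kappa=\ln2+\frac14$ is the one that makes $g$ continuous. The function $g$ is then $C^2$, and it satisfies
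$$g''=\min(g',\tfrac12),\qquad g(u)+\kappa\le e^u.$$
Also $y^2\Phi_{yy}=g''-g'$ and $m^2\Phi_{mm}=g''+g'-1$.

Informally, $\Phi(y,m)$ is the value of one policy of weight $y$ competing against many small policies of total weight $m$. The adversary moves the small policies independently while $y/m<1/2$, moves them together while $1/2\le y/m<e/2$, and stops at $y/m=e/2$.

*Theorem 3.1:* As $\beta\to1$ and $\rho^*\to0$, $\ \limsup\Delta(\beta,\rho)\le\kappa$.

*Proof:* Fix $\epsilon\in(0,1/2)$, $\delta\in(0,\epsilon/4]$, and $D\ge8$. Assume $|\eta|\le1/10$ and $\rho^*\le\delta/e$.

*Step 1: The control.* The policies are divided into a *pool*, at most one *candidate*, and discarded policies. Initially all are in the pool. Let $m$ be the weight of the pool, let $y$ be the weight of the candidate (zero if there is none), and let $r=y/m$.

If $r<1/2$, use the independent coupling. If $r\ge1/2$, let the pool jump as one set and let every other policy jump alone. Let $t^\circ$ be the time spent in the first mode up to time $t$. Building the process from independent Poisson processes, we can write
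$$w_k(t)=\Gamma(t)\,\hat w_k(t^\circ)\qquad\text{for }k\text{ in the pool}.$$
Here the $\hat w_k$ are independent, and $\hat w_k$ is distributed as $\rho_ke^{\xi}$. The martingale $\Gamma$ starts at 1 and is the factor accumulated by the pool in the second mode. Put $\hat m=m/\Gamma$.

Let $\sigma_k$ be the first time that $\hat w_k\ge\delta$. When $t^\circ$ reaches $\sigma_k$, policy $k$ is promoted from the pool to candidate. It is discarded $D$ time units later. We stop at the first time $\tau$ at which one of the following occurs:

- (S) $r\ge e/2$.
- (F1) $\hat m\le\epsilon$ or $\Gamma\notin(\epsilon,1/\epsilon)$.
- (F2) A policy is due for promotion while another is the candidate or is also due. This promotion is not carried out.

There are at most $K$ candidates, and each $\hat w_k\to0$, so $\tau<\infty$ almost surely. Since $\Pr(\sigma_k<\infty)\le\rho_k/\delta$, the expected number of candidates is at most $1/\delta$. At a promotion, $r<1/2$ and $y\le1$. Up to and including time $\tau$, we have $r\le(e/2)e^{|\eta|}\le2$.

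*Step 2: The process $W=\Phi(y,m)$ is nearly a submartingale.* In the first mode, $\Phi$ is linear in $y$ for $r\le1/2$, and $y^2\Phi_{yy}=O(|\alpha|)$ within one jump of that region. Also $m^2\Phi_{mm}$ is bounded. By (6), the drift of $W$ is at least
$$-C|\alpha|\,\mathbf 1_{\{y>0\}}-C\epsilon^{-2}\sum_{k\in\text{pool}}\hat w_k^2 .$$
In the second mode, with $u=\ln r$, the drift equals
$$\alpha^{-2}\big[g(u+\eta)+g(u-\eta)-2g(u)+\eta-\alpha\big].$$
This is at least $-C|\alpha|$, because $g''\ge\frac12e^{-|\eta|}$ on $[u_0-|\eta|,\infty)$ and $\alpha-\eta=\eta^2/2+O(|\eta|^3)$.

The expected total time with a candidate present is at most $D/\delta$. The stopped martingale $\hat w_k(\cdot\wedge\sigma_k)$ is bounded by $2\delta$, so
$$E\int_0^{\sigma_k}\hat w_k^2\,dt=E\langle\hat w_k\rangle_{\sigma_k}\le2\delta\rho_k.$$

A promotion does not decrease $W$, since $\ln(1+r)\le r$. A discard decreases $W$ by at most $r\le2\sqrt r\le2\sqrt y/\epsilon$, since $m>\epsilon^2$ at that time. By Lemma 2.2, the expected decrease per candidate is at most $2e^{-D/10}/\epsilon$. Altogether, for every $t$,

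$$EW(\tau\wedge t)\ge-\kappa-\omega,\qquad\omega=C\Big(\frac\delta{\epsilon^2}+\frac{|\alpha|D}\delta+\frac{e^{-D/10}}{\epsilon\delta}\Big).\tag{8}$$

*Step 3: Failure is unlikely.* Suppose $\omega\le1$. Both $\Gamma$ and $\hat m$ are nonnegative supermartingales starting at 1, and $W\le\ln\Gamma+\ln\hat m+2$. At time $\tau\wedge t$, (8) gives $E(\ln\Gamma+\ln\hat m)\ge-4$. The positive part of each logarithm has mean at most 1, so the negative parts have total mean at most 6. Together with the maximal inequality for $\Gamma$, this gives
$$\Pr(\text{F1})\le\frac6{\ln(1/\epsilon)}+\epsilon .$$

Event (F2) requires two finite times $\sigma_k,\sigma_l$ within distance $D$ of each other. Let $I=[t,t+2D]$. A change of measure gives
$$\Pr(\sigma_l\in I)\le\frac{\rho_l}\delta\,\widetilde\Pr(\sigma_l\in I).$$
Given $\sigma_l\in I$, the strong Markov property and Chebyshev's inequality show that $|\ln\hat w_l(t+2D)-\ln\delta|\le3D+1$ with tilted probability at least $1/2$. Lemma 2.2 with $\ell=3D$ therefore gives $\widetilde\Pr(\sigma_l\in I)\le CD/\sqrt{\ln(\delta/\rho^*)}$. Since the $\sigma_k$ are independent, summing over pairs gives
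$$\Pr(\text{F2})\le\frac{CD}{\delta^2\sqrt{\ln(\delta/\rho^*)}}.$$

*Step 4: Conclusion.* On (S), we have $U(\ln w)\ge\ln y\ge W-\eta^2$. At all times up to $\tau$, Lemma 3.1 gives $U(\ln w)\ge\ln m-3\ge W-5$. Use the supermartingale property of $U(\ln w)$ and (8), and let $t\to\infty$:
$$U(\ln\rho)\ge-\kappa-\omega-\eta^2-5\Pr(\text{F1})-5\Pr(\text{F2}).$$
Let $\beta\to1$ and $\rho^*\to0$. Then let $D\to\infty$, $\delta\to0$, and $\epsilon\to0$, in this order. Lemma 2.1 completes the proof. ∎

## IV. Attainability of the Limit

We now bound (7) for an arbitrary control, under which several policies may be large at once. Applying $\Phi$ to their total weight is not enough, because a group of policies can fluctuate less than a single policy. We add a correction that measures how spread out the group is.

Let $g_*(u)=g(u)$ for $u\le u_1$ and $g_*(u)=u$ for $u\ge u_1$. Put $r_1=e/2$ and $A=3e^2/64<0.35$, and let
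$$h(r)=\begin{cases}r^2/16,&r\le r_1,\\[2pt] A-\frac{2A}3\cdot\frac{r_1}r,&r\ge r_1.\end{cases}$$
Both $g_*$ and $h$ are $C^1$ and piecewise smooth. For $y\in[0,\infty)^K$ and $m>0$, write
$$Y=\sum_ky_k,\qquad r=\frac Ym,\qquad q_k=\frac{y_k}Y,\qquad s=\sum_kq_k^2,$$
and define
$$\Psi(y,m)=\ln m+g_*(\ln r)-(1-s)h(r),\qquad\Psi(0,m)=\ln m-\kappa.$$
For $S\subseteq\Pi$ and $\theta\in[0,1]$, let
$$Q(S,\theta)=\frac{d^2}{dz^2}\Big|_{z=0}\Psi\big(y+zy\mathbf 1_S,\ m(1+z\theta)\big).$$

*Lemma 4.1:*

(i) $\Psi\ge\ln\max_ky_k$ and $\Psi\ge\ln(Y+m)-3/2$.

(ii) Suppose $r\notin\{1/2,r_1\}$. For every coupling $\nu$ and all $\theta_S\in[0,1]$ with $\sum_S\nu_S\theta_S\le1$, we have $\sum_S\nu_SQ(S,\theta_S)\le0$.

*Proof:* The case $Y=0$ is immediate, so assume $Y>0$.

(i) We have $g_*(u)\ge u$, $h\le1/2$, and $\ln\max_kq_k\le\frac12\ln s\le-\frac12(1-s)$. These give the first bound. For the second, $\ln m+g_*(\ln r)$ is at least $\ln(Y+m)-\kappa$ if $r\le1/2$, and at least $\ln(Y+m)-\ln3$ otherwise. Now use $h<0.35$.

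(ii) Put $a=q(S)$ and $b=\sum_{k\in S}q_k^2$. Then $0\le b\le a^2$ and $\sum_S\nu_Sb=s$. Under the perturbation, $Y$ is multiplied by $1+za$, and $Y^2(1-s)$ becomes
$$Y^2\big[(1-s)+2z(a-b)+z^2(a^2-b)\big].$$
For $r<r_1$, differentiation gives
$$Q=-\theta^2+g''(a-\theta)^2+g'(\theta^2-a^2)-h\big[2(a^2-b)-8(a-b)\theta+6(1-s)\theta^2\big].\tag{9}$$

*Case $r<1/2$.* Here $g'=g''=r$, so (9) gives
$$Q\le-(1-2r)\theta^2-(2r-8h)a\theta\le0.$$

*Case $1/2<r<r_1$.* Here $g''=\frac12$ and $g'=\frac12+c$, where $c=\frac12\ln(2r)\ge0$. We have $8h\le e^2/8<1$. We also have $6h\ge c$, because $(\ln z)/z\le1/e<3/8$ at $z=4r^2$. Hence
$$Q\le-(1-8h)a\theta+c(\theta^2-a^2)-c(1-s)\theta^2\le c(s\theta-b).$$
The sum of the last expression against $\nu$ is at most zero.

*Case $r>r_1$.* Put $\lambda=\frac{2A}3\cdot\frac{r_1}r\in(0,\frac{2A}3)$, so that $\Psi=\ln Y-(A-\lambda)(1-s)$. Differentiation, including that of $\lambda$, gives
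$$Q=-a^2+A(2b-8ab+6sa^2)+\lambda\big[2a^2-2b+12ab-12sa^2+\theta(6sa-2a-4b)\big].$$
This is affine in $\lambda$, so it suffices to treat the two endpoints. Relabel the policies so that $q_1=\max_kq_k$; then $q_1\ge s$. We use the elementary inequality

$$(\mu s-1)_+(1-s)\le(\sqrt\mu-1)^2s,\qquad\mu\ge1,\ \ 0<s\le1.\tag{10}$$

At $\lambda=0$, let $c_{kl}=\sum_{S\ni k,l}\nu_S\in[0,1]$, so that $c_{kk}=1$. Then
$$\sum_S\nu_SQ=2As+\sum_{k,l}c_{kl}q_kq_l\big[-1+6As-4A(q_k+q_l)\big].$$
Since $\sum_kq_k^3\ge s^2$, the term $2As$ and the diagonal together contribute at most $-(1-2A)s\le-0.3s$. The off-diagonal terms involving index 1 are nonpositive, since their bracket is at most $-1+2As$. By (10), the remaining terms contribute at most $(2.1s-1)_+(1-s)^2\le0.21s$. The total is negative.

At $\lambda=2A/3$, the formula simplifies to
$$Q=-\Big(1-\frac{4A}3+2As\Big)a^2+\frac{2A}3b+\frac{4A}3\,\theta\sum_{k\in S}q_k(3s-1-2q_k).$$
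The first two terms total at most $-(1-2A)b$, whose sum against $\nu$ is at most $-0.3s$. In the last term, index 1 contributes nonpositively. By (10), the other indices contribute at most $\frac{4A}3(3s-1)_+(1-s)\le0.26s$ after summation. The total is again negative. ∎

To apply Lemma 4.1, we must separate large weights from small ones, and weight crossing the dividing level creates an error. The next lemma shows that, for every control, some choice of level makes this error small.

Fix $\epsilon\in(0,1/2)$, and put $B=\ln(1/\epsilon)$ and $\ell_j=(B+5)^{2^j}$. For $\ell\ge B+5$, let $\zeta_\ell:\mathbb R\to[0,1]$ be a 1-Lipschitz function equal to 1 on $[-2\ell-1,B]$ and to 0 outside $[-2\ell-2,B+1]$. Define
$$Z_\ell(t)=\sum_kw_k(t)\,\zeta_\ell(\ln w_k(t)).$$

*Lemma 4.2:* Let $0<|\eta|\le1/10$. Take any control and any bounded stopping time $\tau$ such that $M(t)<1/\epsilon$ for $t<\tau$. Then $E\langle M\rangle_\tau\le2/\epsilon$. Moreover, for every $n$ there is $\ell\in\{\ell_1,\dots,\ell_n\}$ with
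$$\frac1\ell\,E\int_0^\tau Z_\ell(t)^2\,dt\le C\Big(\frac1{\epsilon n}+\frac{\ell_n}{\sqrt{\ln(1/\rho^*)}}\Big).$$

*Proof:* The first claim follows from $M(\tau)\le2/\epsilon$ and $EM(\tau)=1$.

For $d\ge1$, let $\Theta(\ell,d)=\ell^{-1}\int_0^\infty\psi_{\ell,d}(t)^2\,dt$. Lemma 2.2 gives
$$\Theta(\ell,d)\le C\min\{1,\ d/\ell,\ \ell/\sqrt d\}.$$
At most one $\ell_j$ lies strictly between $\sqrt d$ and $d$. On each side of this range, the bounds decay geometrically. Therefore

$$\sum_j\Theta(\ell_j,d)\le C\qquad\text{for every }d\ge1.\tag{11}$$

Fix $\ell$ and a time $v$. Each $N_k$ is Poisson in the common filtration, so for $t\le v$,
$$Z^v(t):=E[Z_\ell(v)\mid\mathcal F_t]=\sum_kw_k(t)\,\widetilde E\,\zeta_\ell\big(x+\xi(v-t)\big)\Big|_{x=\ln w_k(t)}.$$
Let $d_k(t)=B+2-\ln w_k(t)$, which is at least 2 before $\tau$. The function $|\beta\zeta_\ell(\cdot+\eta)-\zeta_\ell|$ is at most $3|\alpha|$ and vanishes outside $[B+2-3\ell,B+2]$. Hence a jump of $S$ at time $t$ changes $Z^v$ by at most
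$$3|\alpha|\sum_{k\in S}w_k\,\psi_{\ell,d_k}(v-t)$$
in absolute value. By the Cauchy–Schwarz inequality,
$$\langle Z^v\rangle_{v\wedge\tau}\le9\int_0^{v\wedge\tau}\sum_S\nu_S\,w(S)\sum_{k\in S}w_k\,\psi_{\ell,d_k}(v-t)^2\,dt.$$
Similarly, $Z^v(0)^2\le\sum_k\rho_k\psi_{\ell,d_k(0)}(v)^2$. Now
$$E\big[Z_\ell(v)^2;\,v<\tau\big]\le EZ^v(v\wedge\tau)^2=Z^v(0)^2+E\langle Z^v\rangle_{v\wedge\tau}.$$
Integrating over $v$ and dividing by $\ell$ gives
$$\frac1\ell E\int_0^\tau Z_\ell^2\,dt\le\sum_k\rho_k\Theta(\ell,d_k(0))+9E\int_0^\tau\sum_S\nu_S\,w(S)\sum_{k\in S}w_k\Theta(\ell,d_k)\,dt.$$
Average this over $\ell=\ell_1,\dots,\ell_n$. The first term is at most $C\ell_n/\sqrt{\ln(1/\rho^*)}$. By (11), the average of the second is at most $CE\langle M\rangle_\tau/n$. ∎

*Theorem 4.1:* As $\beta\to1$ and $\rho^*\to0$, $\ \liminf\Delta(\beta,\rho)\ge\kappa$.

*Proof:* Fix $\epsilon\in(0,1/2)$ and $n$. Assume $|\eta|\le1/10$ and $\rho^*\le e^{-2\ell_n}$. Take any control and any bounded stopping time $\tau$. Let $\tau'$ be the minimum of $\tau$ and the first time that $M\ge1/\epsilon$. Choose $\ell$ by applying Lemma 4.2 to $\tau'$, and write $Z=Z_\ell$.

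*Step 1: Smoothing.* Choose a smooth probability density $\varphi$ supported in $[-\epsilon,\epsilon]$ with $\int e^{-z}\varphi(z)\,dz=1$. A suitable translate of a symmetric bump will do. Let
$$\bar\Psi(y,m)=\int\Psi(y,me^z)\varphi(z)\,dz.$$
Since $g_*$ and $h$ are $C^1$ and piecewise smooth, we may differentiate twice under the integral. Thus $\bar\Psi$ satisfies Lemma 4.1(ii) everywhere, and it satisfies Lemma 4.1(i) with 2 in place of $3/2$. Write $Y_2=\sum_ky_k^2$. For small $r$,

$$\bar\Psi=\ln m-\kappa+c_1+\frac Ym-c_2\frac{Y^2-Y_2}{m^2},\tag{12}$$

where $c_1,c_2$ depend only on $\varphi$, and $|c_1|\le\epsilon$.

*Step 2: The potential.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,-2\ell]$ and to 1 on $[-\ell,\infty)$, with $|\chi'|,|\chi''|\le C/\ell$. Set
$$y_k=w_k\chi(\ln w_k),\qquad m=\epsilon+M-Y,\qquad G(w)=\bar\Psi(y,m).$$
Then $G\ge\ln(M+\epsilon)-2$. We also have $G\ge\ln\max_kw_k$. Indeed, if $\max_kw_k\ge e^{-\ell}$, this maximum is one of the $y_k$; otherwise $G\ge\ln\epsilon-2\ge-\ell$. Initially $Y=0$, so $G(\rho)\le-\kappa+2\epsilon$.

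We can write $G=F(M,Y,Y_2)$, where $F$ depends only on $\epsilon$. By (12), $F$ is smooth on the compact convex set
$$\{0\le Y\le M\le2/\epsilon,\quad0\le Y_2\le4/\epsilon^2\}.$$
Equation (12) also gives $F_Y(M,0,0)=0$ for all $M$. Hence, at the states of the process up to $\tau'$,

$$|F_Y|+|F_{MY}|\le C_\epsilon Y.\tag{13}$$

*Step 3: The drift.* Consider a state before $\tau'$. Let $z_k=w_k\mathbf 1_{\{\ln w_k\ge-2\ell-1\}}$, so that $Y\le\sum_kz_k\le Z$. Write $Y_2(S)=\sum_{k\in S}y_k^2$. In this step, $O(\cdot)$ hides only a constant $C_\epsilon$.

By Taylor's formula for $\chi$ and $\chi^2$, a jump of $S$ changes $(M,Y,Y_2)$ by

$$J_S=\alpha\big(w(S),\,y(S),\,2Y_2(S)\big)+\alpha\Big(0,\ O\big(\tfrac{z(S)}\ell\big),\ O\big(\tfrac{Zz(S)}\ell+|\alpha|w(S)^2\big)\Big).\tag{14}$$

Subtracting from $J_S$ its linear part $\alpha\sum_{k\in S}w_k\partial_k(M,Y,Y_2)$ leaves

$$\alpha^2\Big(0,\ O\big(\tfrac{z(S)}\ell\big),\ Y_2(S)+O\big(\tfrac{Zz(S)}\ell\big)\Big).\tag{15}$$

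Expand $F$ to second order in (6). For each $S$, the main terms of (14) and (15) give one half of
$$\frac{d^2}{dv^2}\Big|_{v=0}F\big(M+vw(S),\ Y+vy(S),\ Y_2+(2v+v^2)Y_2(S)\big).$$
This is the form $Q(S,\theta_S)$ for $\bar\Psi$, with $\theta_S=(w(S)-y(S))/m\in[0,1]$. Since $\sum_S\nu_S\theta_S=(M-Y)/m\le1$, the main terms have a nonpositive sum by Lemma 4.1(ii).

It remains to bound the errors. An error $O(z(S)/\ell)$ in the $Y$-coordinate is multiplied by $F_Y$, by $F_{MY}w(S)$, or by a bounded derivative times a scaled increment of $Y$ or $Y_2$. Each of these factors is $O(Z)$, by (13) and (14). Errors in the $Y_2$-coordinate are multiplied by bounded factors. The third-order remainder is $O(\alpha^{-2}|J_S|^3)=O(|\alpha|w(S)^2)$. Since $\sum_S\nu_Sz(S)\le Z$, we conclude that

$$\mathcal LG\le C_\epsilon\Big(\frac{Z^2}\ell+|\alpha|\sum_S\nu_Sw(S)^2\Big).\tag{16}$$

*Step 4: Conclusion.* The event $\{\tau'<\tau\}$ has probability at most $\epsilon$. On this event, Jensen's inequality gives
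$$E\big[\ln\max_kw_k(\tau)\,\big|\,\mathcal F_{\tau'}\big]\le\ln M(\tau')\le G(w(\tau'))+2.$$
Therefore $E\ln\max_kw_k(\tau)\le EG(w(\tau'))+2\epsilon$. Dynkin's formula, (16), and Lemma 4.2 yield
$$E\ln\max_kw_k(\tau)\le-\kappa+4\epsilon+C_\epsilon\Big(\frac1n+\frac{\ell_n}{\sqrt{\ln(1/\rho^*)}}+|\alpha|\Big).$$
The right side does not depend on the control or on $\tau$, so by (7) it bounds $-\Delta(\beta,\rho)$. Let $\beta\to1$ and $\rho^*\to0$, then $n\to\infty$, and finally $\epsilon\to0$. ∎

## V. An Explicit Algorithm and an Example

The algorithm that attains $\Delta(\beta,\rho)$ is the one in Lemma 2.1, and it requires the function $U$. Part of the saving can be obtained with $O(K)$ operations per iteration and without passing to a limit.

*Theorem 5.1:* Let $\beta>1$. At each iteration, let $p$ be the distribution of SAMW started from $\rho$, and let $s=\sum_kp_k^2$. Select $\phi(k)$ proportional to
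$$b_k=\frac12\ln\Big(1+\frac{2\alpha p_k(1+\beta p_k)}{1+s}\Big).$$
Then (2) holds with $d=\frac12\ln\big(2/(1+\sum_k\rho_k^2)\big)>0$. For uniform $\rho$, this replaces $\ln K$ in (1) by $\frac12\ln(K(K+1)/2)$.

*Proof:* Let $G(x)=\frac12\ln\sum_{k\le l}e^{x_k+x_l}$. This function is convex, $G\ge U_0$, and $G(\ln\rho)=-d$. With $p_k=e^{x_k-\Lambda(x)}$, we have $b_k=G(x+\eta\mathbf 1_{\{k\}})-G(x)$.

For $k\ne l$, the derivative $\partial_k\partial_lG$ has the sign of $\frac{1+s}2-(1+p_k)(1+p_l)$, which is negative. Hence nonnegative increments in different coordinates act subadditively. Together with convexity, this gives
$$G(x+\eta V)-G(x)\le\sum_kb_kV^k.$$
It suffices to show that $\sum_kb_k\le\alpha$. Then $b_k\le\alpha\phi(k)$, and summing over iterations gives (2).

Put $f(z)=1+2\alpha z+2\alpha^2z^2$, which is increasing and at most $e^{2\alpha z}$ for $z\ge0$. We have
$$e^{2b_k}-f(p_k)=\frac{2\alpha p_k(p_k-s-\alpha sp_k)}{1+s}\le\frac{2\alpha p_k(p_k-s)}{1+s}.$$
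By concavity of the logarithm and monotonicity of $f$,
$$2b_k\le\ln f(p_k)+\frac{2\alpha p_k(p_k-s)}{(1+s)f(p_k)}\le2\alpha p_k+\frac{2\alpha p_k(p_k-s)}{(1+s)f(s)}.$$
Sum over $k$ and use $\sum_kp_k(p_k-s)=0$. ∎

As an example, take $K=2$ and uniform $\rho$, and let $X=N_1-N_2$. For any control and any bounded $\tau$,
$$E\ln\max_kw_k(\tau)=-\ln2+\frac{|\eta|}2E|X(\tau)|-\frac{\alpha-\eta}{\alpha^2}E\tau.$$
Moreover $EX(\tau)^2\le2\alpha^{-2}E\tau$, with equality under the independent coupling. It is therefore optimal to use that coupling and stop when $|X|$ reaches a fixed integer. By (7),
$$\Delta(\beta,\rho)=\ln2-\max_{n=0,1,2,\dots}\frac{|\eta|n-(\alpha-\eta)n^2}2 .$$
At $\beta=2$, the constant value used in the experiments of [1], the saving is exactly $1/2$. As $\beta\to1$, it tends to $\ln2-\frac14$. Thus the condition $\rho^*\to0$ cannot be dropped from (3).

## VI. Concluding Remarks

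The constant $\ln K$ in (1) can be reduced for every $\beta>1$ and $K\ge2$. When $\beta\to1$ and $K\to\infty$, the best algorithm has the guarantee that SAMW would have on a policy set smaller by the factor $e^\kappa=2e^{1/4}\approx2.57$.

Announcing $T$ in advance does not help once $T$ is large enough in terms of $\beta$, $\rho$, and $d$. If $d>\Delta(\beta,\rho)$, then $U_n(\ln\rho)>-d$ for some $n$. The proof of Lemma 2.1 then violates (2) within $n$ iterations, and the remaining iterations can be filled with zeros. Our lower bound does not cover a horizon that is tied to $\beta$, as in the schedule $\beta=1+1/\sqrt T$ of [1].

Two further questions remain open. We have not determined the limiting saving for a fixed $\beta$, where the size of the jumps matters. We also do not know whether an algorithm as simple as that of Theorem 5.1 attains the full saving $\kappa$.
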